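# The Limits of Coordination Through Seeds in Concurrent Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent Thompson Sampling agents can be coordinated by correlating the Gaussian seeds from which they build their posterior samples. Coordinated Thompson Sampling does this without looking at the posterior, and it spreads agents perfectly when all $A$ arms are tied. We ask how much any such mechanism can achieve on other posteriors, and we find the sharp constants. When only an unknown set of $m$ arms remains tied, the number of agents needed to try them all has a sharp threshold at $(1/A+\pi^2/(6m\ln m))^{-1}$. For a team of size proportional to $m\ll A$, we compute the optimal fraction of untried arms. With $m$ agents it is $0.218$, against $0.368$ for both independent and Coordinated Thompson Sampling. Over all independent Gaussian posteriors, the minimax variance of the action counts of $G$ agents is asymptotically $2^{-k}$ times that of independent sampling when $A^k\ll G\ll A^{k+1}$. Each result consists of a construction and a matching lower bound for all joint distributions of seeds.

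## 1 Introduction

A team of learning agents wastes effort when its members repeat each other's experiments. In seed sampling (Dimakopoulou & Van Roy, 2018), each agent turns a private random seed into a posterior sample, and diversity comes from the independence of the seeds. Ali Taïga et al. (2022) observed that independence still leaves repetitions. Their Principle 1 asks agents to divide evenly among equally promising actions. Their algorithm, Coordinated Thompson Sampling (CoordTS), distributes preferred arms evenly among the agents and moves the largest coordinate of each seed to the preferred arm.

This mechanism never consults the posterior. The team can therefore agree on its seeds before any data arrive, and nobody has to compute the probability that an arm is optimal. However, the even division is guaranteed only when all arms are tied, which typically ends with the first observation. Ali Taïga et al. examine other posteriors numerically for two arms. This leaves a basic question: *how much coordination can be built into seeds that are chosen without knowing the posterior?*

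We first show that CoordTS loses its advantage once most arms have been ruled out. We then construct seeds that keep an advantage, and prove that no seeds keep more. For small teams we measure which arms are tried (Theorems 1 and 2), and for large teams how evenly they are tried (Theorem 3). The closest earlier results come from hashing: order-of-magnitude bounds on maximum load (Aspnes et al., 2008) and a variance reduction by a factor of about two (Ertl, 2017). Our results give exact constants, and they identify that factor of two as the first step of an infinite staircase.

## 2 Problem Formulation

There are $A$ arms and $G$ agents. Under the posterior, the mean rewards are independent with laws $\mathcal N(\mu_a,\sigma_a^2)$, where $\sigma_a>0$. A **seed design** is a joint law of vectors $\epsilon^1,\dots,\epsilon^G$, each distributed as $\mathcal N(0,I_A)$, that does not depend on $(\mu,\sigma)$. Agent $g$ plays

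$$\arg\max_a\ (\mu_a+\sigma_a\epsilon^g_a).$$

Every agent thus performs exact Thompson Sampling. Independent sampling and CoordTS are both seed designs.

Let $p_a$ be the posterior probability that arm $a$ is optimal, and $N_a$ the number of agents who play it. The **imbalance** is

$$\mathcal I=\frac1G\,\mathbb E\|N-Gp\|_2^2 .$$

Independent sampling has $\mathcal I=1-\|p\|_2^2$.

The **tie on $S$**, for a nonempty set $S$ of arms, is the posterior with $\sigma\equiv1$, $\mu_a=0$ on $S$ and $\mu_a=-\infty$ elsewhere. Infinite means are only a convenience, since the actions converge almost surely as these means decrease. We write $Z(S)$ for the number of arms of $S$ that nobody plays, and call $S$ **covered** if $Z(S)=0$. Applied to a tie on $m$ arms, Principle 1 would give $\mathcal I\le m/(4G)$, and coverage as soon as $G\ge m$.

Throughout, $x\ll x'$ means $x/x'\to0$, and

$$\zeta=\pi^2/6,\qquad y(t)=-\ln(1-e^{-t}).$$

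The function $y$ is decreasing, is its own inverse, and satisfies $\int_0^\infty y=\zeta$.

## 3 What is lost by fixing the seeds first?

### 3.1 Seeds, rankings and regret

A coordinator who knows $p$ can ensure $|N_a-Gp_a|<1$ by systematic sampling. A seed design is more constrained. At a tie, agent $g$ plays the first arm of $S$ in the ranking given by its seed, and the same rankings must serve every $S$.

Our lower bounds hold for arbitrary rankings. They therefore apply to any rule $S\mapsto c_g(S)\in S$ under which an agent keeps its arm when other arms are eliminated. Indeed, repeatedly choosing an arm and deleting it produces a ranking that represents such a rule, as is familiar from consistent hashing (Karger et al., 1997). In the terms of Dimakopoulou & Van Roy (2018), the bounds quantify how much diversity is compatible with commitment.

The fraction of untried arms translates exactly into regret.

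**Lemma 1.** *Let the prior be the tie on a set $S$ of $m$ arms, and let rewards be noiseless. Under any seed design, the Bayesian regret per agent in the second episode is $\mathbb EZ(S)/m$ times that in the first.*

Proofs are collected in Appendix B.

### 3.2 The issue with a single preference

As $m\to\infty$, we call $G_0$ a *coverage threshold* of a design if, for every fixed $\delta\in(0,1)$, a tie on $m$ arms is covered with probability tending to $1$ when $G\ge(1+\delta)G_0$, and to $0$ when $G\le(1-\delta)G_0$. Independent sampling has the coupon collector threshold $m\ln m$.

**Lemma 2.** *At a tie on $m$ arms, CoordTS has the following properties.*

1. *Its coverage threshold is $\min(A,m\ln m)$.*
2. *If $m\to\infty$, $m\ll A$ and $G/m\to\lambda$, then $\mathbb EZ/m\to e^{-\lambda}$.*
3. *For every $G$, $\mathcal I\ge(1-m/A)(1-1/m)$.*

When $m$ is large and $A\gg m\ln m$, CoordTS is therefore asymptotically no better than independent sampling by any of these measures. An agent whose preferred arm has been eliminated has no coordinated second choice.

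## 4 Covering the surviving arms

### 4.1 Latin preferences

Algorithm 1 keeps the distinct first choices of CoordTS and coordinates later choices through a Latin hypercube (McKay et al., 1979).

> **Algorithm 1: Latin preferences**
>
> If $G\ge A$, use CoordTS. Otherwise:
>
> 1. Give the agents distinct, uniformly random preferred arms. Call the other $A-G$ arms *free*.
> 2. For each free arm $a$, draw a uniform permutation $R_a$ of $\{1,\dots,G\}$ and set $U_a^g=(R_a(g)-\omega_a^g)/G$, with $\omega_a^g$ uniform on $[0,1]$. All these draws are independent.
> 3. Agent $g$ ranks its preferred arm first, then the free arms by increasing $U_a^g$, then the remaining arms in random order.
> 4. Each agent draws $A$ independent standard normals and assigns them in decreasing order along its ranking.

The construction is invariant under relabeling the arms. Each ranking is therefore uniform, and each seed is $\mathcal N(0,I_A)$.

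### 4.2 Analysis

**Theorem 1.** *Let $m\to\infty$ with $A\ge m$ arbitrary, fix $\delta\in(0,1)$, and define $G^*$ by*

$$\frac1{G^*}=\frac1A+\frac{\pi^2}{6\,m\ln m}.$$

1. *If $G\ge(1+\delta)G^*$, Algorithm 1 covers any given set of $m$ arms with probability $1-o(1)$.*
2. *If $G\le(1-\delta)G^*$, every seed design covers a uniformly random set of $m$ arms with probability $o(1)$.*

Algorithm 1 does not use $m$, while the lower bound allows designs tuned to $m$. For $A\gg m\ln m$, coordination through seeds divides the required team size by exactly $\pi^2/6$, and it cannot remove the logarithm. At $A=m\ln m$, CoordTS needs $1+\pi^2/6\approx2.64$ times as many agents as Algorithm 1.

Smaller teams must leave some arms untried. The next theorem says how many.

**Theorem 2.** *Let $m\to\infty$, $m\ll A$ and $G/m\to\lambda\in(0,\infty)$. Let $\tau$ be the unique positive solution of $\lambda\int_0^\tau y=\tau$, and put $z=e^{-\tau}$. Then*

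$$\inf_{\text{designs}}\ \max_{|S|=m}\ \frac{\mathbb EZ(S)}m\ \longrightarrow\ u(\lambda):=z-\lambda\big(z+(1-z)\ln(1-z)\big).$$

The solution $\tau$ exists and is unique because the average of $y$ over $[0,\tau]$ decreases from $\infty$ to $0$. Numerically, $u(1)\approx0.218$ and $u(2)\approx0.039$. In the setting of Lemma 1, the best design lowers the second-episode regret of CoordTS by about 41% when $G=m$ and 71% when $G=2m$.

## 5 Coordination for arbitrary posteriors

We now consider teams much larger than $A$ and allow all means and variances. Define

$$V(A,G)=\inf_{\text{designs}}\ \sup_{\mu,\sigma}\ \mathcal I .$$

As $A\to\infty$, the supremum tends to $1$ for independent sampling. Lemma 2 with $m\approx\sqrt A$ shows that CoordTS does no better, however large $G$ is.

### 5.1 Polynomial seeds

We use a randomized version of the classical polynomial orthogonal array (Bush, 1952; Owen, 1992). Let $\Phi$ be the standard normal distribution function.

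> **Algorithm 2: Polynomial seeds**
>
> **Input:** an integer $k\ge1$, a prime $s\ge A$, distinct points $x_1,\dots,x_A\in\mathbb F_s$.
>
> Form $\lfloor G/s^k\rfloor$ blocks of $s^k$ agents, and give any remaining agents independent seeds. Independently in each block:
>
> 1. Index the agents by the polynomials $P$ over $\mathbb F_s$ of degree less than $k$.
> 2. Draw independent uniform $c_a\in\mathbb F_s\setminus\{0\}$, $d_a\in\mathbb F_s$ and $\omega_a^P\in[0,1]$.
> 3. Set $C_a^P=c_aP(x_a)+d_a\in\{0,\dots,s-1\}$ and $\epsilon_a^P=\Phi^{-1}\big((C_a^P+\omega_a^P)/s\big)$.

The shifts $d_a$ make each seed exactly $\mathcal N(0,I_A)$.

### 5.2 Analysis

**Theorem 3.** *Fix an integer $k\ge1$. If $A\to\infty$ and $A^k\ll G\ll A^{k+1}$, then*

$$V(A,G)\longrightarrow 2^{-k}.$$

*More precisely, let $A\ge2k+2$. For every prime $s\ge A$ and every posterior, Algorithm 2 satisfies*

$$\mathcal I\le\Big(\frac s{s-1}\Big)^k2^{-k}+\frac A{2s}+\frac{s^k}G. \tag{1}$$

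*For every $q\in(0,1)$, with $n=qA$ and $\rho=(1-q)/(2-q)$,*

$$\sqrt{V(A,G)}\ \ge\ \sqrt{(\rho^k-e^{-n})_+}-\sqrt{k!\,G\,(16/n)^{k+1}}. \tag{2}$$

Each halving of the imbalance thus costs a factor $A$ in team size, and the limit is flat between consecutive powers of $A$.

The upper bound rests on a property of the maximum. A square-integrable function of independent variables has an orthogonal Hoeffding decomposition $f=\sum_Jf_J$, where $f_J$ depends only on the coordinates in $J$ and is centered in each of them. Write $W_k(f)=\sum_{|J|>k}\mathbb E\|f_J\|^2$.

**Lemma 3.** *Let $X_1,\dots,X_A$ be independent with continuous distribution functions, and let $\varphi\in\{0,1\}^A$ indicate the largest of them. Then $W_k(\varphi)\le2^{-k}$ for every $k\ge1$.*

## 6 Discussion

The table summarizes the limits. Its entries come from the formulas above; we report no simulations.

| | Independent | CoordTS | Best seed design | Posterior known |
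|---|---|---|---|---|
| Agents needed to cover $m$ arms | $m\ln m$ | $\min(A,m\ln m)$ | $G^*$ | $m$ |
| Untried fraction, $G=m\ll A$ | $0.368$ | $0.368$ | $0.218$ | $0$ |
| Worst imbalance, $A^k\ll G\ll A^{k+1}$ | $1$ | $\ge 1$ | $2^{-k}$ | $0$ |

Seeds can carry considerably more coordination than a single preference provides, but they cannot match a coordinator who sees the posterior. All our hard posteriors have the same covariance, so access to the covariance does not help. In particular, the lower bounds apply to the CoordRLSVI algorithm of Ali Taïga et al. at a single state with one-hot features, because its seeds ignore the posterior mean.

Our results concern the allocation within one episode and, through Lemma 1, the regret in the next. We do not determine the optimal design for cumulative regret over many noisy episodes. The transitions at $G=\Theta(A^k)$ also remain open.

## Appendix A Related Work

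**Concurrent Thompson Sampling.** Regret bounds for parallel independent samples include those of Kandasamy et al. (2018) and Takeno & Iwazaki (2026). Nava et al. (2022) diversify a batch by a posterior-dependent reweighting, which alters the marginals. Ali Taïga et al. (2022) introduced the preference mechanism studied here. To our knowledge, optimality among posterior-independent seed distributions has not been considered.

**Consistent hashing.** With agents as items and arms as buckets, a family of rankings is a monotone ranged hash function (Karger et al., 1997). Aspnes et al. (2008) prove a lower bound of order $\sqrt{(G/m)\ln m}$ on its maximum load when $G\ll m\ln m$. This is the closest precedent for a lower bound over all rankings. Theorems 1 and 2 concern empty buckets and determine the leading constants.

**Min-wise hashing.** Exact balance on every subset is min-wise independence, which requires $e^{A-o(A)}$ rankings (Broder et al., 2000). SuperMinHash (Ertl, 2017) uses the Latin construction in step 2 of Algorithm 1 and roughly halves the variance of Jaccard estimates. For a design invariant under relabeling, that variance factor is $\mathcal I/(1-1/m)$ at the tie on the union of the two sets. Theorem 3 shows that $1/2$ is the optimal worst-case factor for $A\ll G\ll A^2$, and that it can be improved for larger $G$.

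**Variance reduction and mixability.** Latin hypercubes and orthogonal arrays are known to remove low-order Hoeffding components (Stein, 1987; Owen, 1992), and our proof of (1) follows that method. We add a bound that is uniform over posteriors and a converse for all designs. The coupling used for Theorem 2, in which either one term is large or the sum is constant, is that of Wang & Wang (2011).

## Appendix B Proofs

We use four published facts.

- **Harris (1960).** For increasing events of independent bits, the probability of the intersection is at least the product of the probabilities.
- **Efron & Stein (1981).** For a function $f$ of independent variables $\xi_i$, $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid\xi_{-i})\le\sum_i\mathbb E(f-f_i)^2$, whenever $f_i$ does not depend on $\xi_i$.
- **Joag-Dev & Proschan (1983).** The entries of a uniformly permuted fixed vector are negatively associated, and so is a union of independent negatively associated families. For nonnegative nondecreasing functions $f_g$ of disjoint subfamilies, $\mathbb E\prod_g f_g\le\prod_g\mathbb Ef_g$.
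- **Wang & Wang (2011).** Let a law have a monotone density on its support $[\ell,t]$, and mean in $[\ell+(t-\ell)/G,\ t-(t-\ell)/G]$. Then there are $G$ random variables with this law whose sum is constant.

A *$q$-random set* contains each arm independently with probability $q$.

### Proof of Lemma 1

Let $\theta$ be the vector of true means and $M=\mathbb E\max_{a\in S}\theta_a$. The first actions are independent of $\theta$, so the first regret is $M$.

Condition on these actions. A second-episode sample $\theta'$ has the same law as $\theta$ and agrees with it on the tried arms. With $a'=\arg\max\theta'$, the second regret is

$$\mathbb E[\theta'_{a'}-\theta_{a'}]=\sum_{a\in S\text{ untried}}\mathbb E\big[(\theta'_a-\theta_a)\mathbb 1\{a'=a\}\big].$$

For an untried arm, $\theta_a$ is centered and independent of $\theta'$. By symmetry, each term equals $M/m$. ∎

### Proof of Lemma 2

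Call an agent *busy* if its preferred arm lies in $S$. Given the preferences, busy agents play their preferred arms, and the others play independently and uniformly in $S$. The expected number of busy agents is $Gm/A$.

Each agent who is not busy contributes $1-1/m$ to the total conditional variance of $N$, which gives (3). Replacing the busy agents' actions by independent uniform ones changes $\mathbb EZ$ by at most $Gm/A$. Under the assumptions of (2) this is $o(m)$, which gives (2).

For (1), coverage is certain if $G\ge A$. Otherwise there are $t\le m$ busy agents, and the other $m-t$ arms of $S$ must be collected by $G-t$ uniform draws. If $G\ge(1+\delta)m\ln m$, a union bound gives coverage. If $G\le(1-\delta)\min(A,m\ln m)$, then $m-t\ge\delta m/2$ with probability $1-o(1)$. Each of these arms is missed with probability at least $m^{-1+\delta-o(1)}$. The misses are pairwise negatively correlated, so Chebyshev's inequality finishes the proof. ∎

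### Proof of Theorem 1

Put $\gamma=G/A$.

**Part 1.** We may assume $\gamma<1$. The hypothesis reads

$$\zeta G\ge(1+\delta-\gamma)\,m\ln m, \tag{3}$$

so $m\ll G$. Condition on the set of preferred arms, and let $r$ be the number of free arms in $S$. Only these arms can be missed, so assume $r\ge1$. The busy agents form a uniform subset of size $m-r$. Put $\beta=1-(m-r)/G=1-o(1)$.

Fix a free arm $a\in S$ and condition on $(U_a^g)_g$. Agent $g$ avoids $a$ exactly when it is busy or $U_b^g<U_a^g$ for another free arm $b\in S$. This event is increasing in the busy indicator of $g$ and in the variables $-R_b(g)$ and $\omega_b^g$. These variables, over all $g$ and $b\ne a$, are negatively associated, and different agents use disjoint subfamilies. Since $U_a^g\le R_a(g)/G$,

$$\mathbb P(a\text{ is missed})\le\prod_{i=1}^G\Big(1-\beta(1-i/G)^{r-1}\Big).$$

For any integer $J\ge1$, we have $-\ln(1-x)\ge\sum_{j\le J}x^j/j$. Comparison with an integral gives $\sum_{i}(1-i/G)^{j(r-1)}\ge G/(jr)-1$. Hence

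$$\mathbb P(a\text{ is missed})\le\exp\Big(J-\beta^J\frac Gr\sum_{j\le J}j^{-2}\Big). \tag{4}$$

The variable $r$ is hypergeometric, with mean $(1-\gamma)m$ and variance at most $m$. So $r\le(1-\gamma+\delta/2)m$ with probability $1-o(1)$. On this event, (3) gives

$$\frac{\zeta G}r\ge\frac{1+\delta}{1+\delta/2}\ln m.$$

For $J$ large enough in terms of $\delta$, the bound (4) is $o(1/m)$. A union bound completes Part 1.

**Part 2.** Fix arbitrary rankings. All estimates below are uniform in them. The hypothesis reads

$$\zeta G\le(1-\delta-\gamma)\,m\ln m, \tag{5}$$

so $1-\gamma\ge\delta$ and $G\le m\ln m$. Set

$$q=\frac{m-m^{2/3}}A,\qquad \kappa=-\ln(1-q)\ge q,\qquad L=\Big\lceil\frac{2\ln m}q\Big\rceil,\qquad D=\lceil\ln^3m\rceil .$$

Let $S$ be $q$-random, and call its elements survivors.

*Step 1: short lists with bounded overlap.* Process the agents in turn. Agent $g$ scans its ranking and places in an ordered list $T_g$ the first $L$ arms that belong to fewer than $D$ earlier lists. At most $GL/D=o(A)$ arms ever belong to $D$ lists, and $L=o(A)$, so this is possible for large $m$.

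Let $\mathcal E$ be the set of arms that end up in fewer than $D$ lists and are not the head of any list. Then $|\mathcal E|\ge(1-\gamma-o(1))A$. Let $Z'(S)$ count the arms of $\mathcal E\cap S$ that are not the first survivor of any list.

Every list meets $S$, except with probability at most $Ge^{-qL}=o(1)$. Suppose that this happens and that agent $g$ plays $a\in\mathcal E$. Then $g$ ranks $a$ at least as high as some member of $T_g$, so its scan reached $a$. The arm $a$ was not skipped, because it belongs to fewer than $D$ lists. Hence $a$ is the first survivor of $T_g$. It follows that $Z\ge Z'$ with probability $1-o(1)$.

*Step 2: the mean of $Z'$.* An arm with $b\ge1$ predecessors in a list has a surviving predecessor with probability $1-e^{-\kappa b}=e^{-y(\kappa b)}$. For $a\in\mathcal E$, let $Y_a$ be the sum of these values $y(\kappa b)$ over the lists containing $a$. By Harris' inequality, $a$ is counted in $Z'$ with probability at least $qe^{-Y_a}$. Moreover,

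$$\sum_{a\in\mathcal E}Y_a\le G\sum_{b\ge1}y(\kappa b)\le\frac{\zeta G}{q}.$$

We have $q|\mathcal E|\ge(1-\gamma-o(1))m$ and $(1-\delta-\gamma)/(1-\gamma)\le1-\delta$. Jensen's inequality and (5) therefore give

$$\mathbb EZ'\ge q|\mathcal E|\exp\Big(-\frac{\zeta G}{q|\mathcal E|}\Big)\ge m^{\delta-o(1)} .$$

*Step 3: the variance of $Z'$.* Let $\Delta_x=Z'(S)-Z'(S\setminus\{x\})$. Deleting $x$ never adds an arm to the count. It removes a counted arm $a\ne x$ only if some list has $x$ as its first survivor and $a$ as its second.

Every arm lies in at most $D$ lists. So each $x$ removes at most $D$ other arms, and each counted arm is removed by at most $D$ other arms. Therefore $0\le\Delta_x\le D+1$ and $\sum_x\Delta_x\le(D+1)Z'$. The Efron–Stein inequality yields $\operatorname{Var}Z'\le(D+1)^2\,\mathbb EZ'$, and so

$$\mathbb P(Z'=0)\le\frac{(D+1)^2}{\mathbb EZ'}=o(1).$$

*Step 4: sets of fixed size.* Steps 1 to 3 show that the $q$-random set is covered with probability $o(1)$. Subsets of a covered set are covered, so the probability $h_j$ of covering a uniform $j$-set is nonincreasing in $j$. Thus $h_m\,\mathbb P(|S|\le m)=o(1)$. By Chebyshev's inequality $\mathbb P(|S|\le m)\to1$, so $h_m=o(1)$. Averaging over the rankings completes the proof. ∎

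### Proof of Theorem 2

**Lower bound.** Fix the rankings, and take $q$, $\kappa$ and a $q$-random $S$ as above. Let $b_g(a)$ be the number of arms that $g$ ranks before $a$. With $y(0)=\infty$, Harris' inequality gives

$$\mathbb P(a\text{ is missed}\mid a\in S)\ge\exp\Big(-\sum_gy(\kappa b_g(a))\Big).$$

Define $\psi(x)=\int_0^xe^{-\max(t,\tau)}\,dt$. This function is increasing and concave with $\psi(0)=0$, so it is subadditive. It is also at most $1$. Furthermore,

$$e^{-x}\ge(1+\tau)z-\psi(x)\qquad\text{for all }x\in[0,\infty].$$

This is an equality for $x\ge\tau$, and it is the tangent line inequality at $\tau$ for $x<\tau$.

For each $g$, the numbers $b_g(a)$ run through $0,\dots,A-1$. Consequently,

$$\frac1A\sum_a\mathbb P(a\text{ is missed}\mid a\in S)\ \ge\ (1+\tau)z-\frac GA-\frac G{A\kappa}\int_0^\infty\psi(y(v))\,dv .$$

Here $G/A\to0$ and $G/(A\kappa)\to\lambda$. Since $y$ is its own inverse, Fubini's theorem gives

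$$\int_0^\infty\psi(y(v))\,dv=\int_0^\infty\psi'(t)y(t)\,dt=\frac{z\tau}\lambda+z+(1-z)\ln(1-z).$$

The average above is thus at least $u(\lambda)-o(1)$.

Adding survivors keeps a missed arm missed, and $\mathbb P(|S|>m\mid a\in S)=o(1)$. The same lower bound therefore holds for the expected missed fraction of a uniform $m$-set. Averaging over the rankings gives it for every design.

**Upper bound.** We have $\lambda y(\tau)<1$, because $\tau y(\tau)<\int_0^\tau y$. Fix $t<\tau$ close enough to $\tau$ that $\lambda y(t)<1$, and put $\eta=y(t)/m$.

Let $U$ be uniform on $[\eta,\,1-(G-1)\eta]$, an interval whose length $1-G\eta$ tends to $1-\lambda y(t)$. The variable $y(mU)$ is supported on $[\ell,t]$, with $\ell$ exponentially small in $m$. Its density is proportional to $|y'(x)|=1/(e^x-1)$, which is decreasing. Also,

$$G\,\mathbb E\,y(mU)\longrightarrow K_t:=\frac{\lambda\big(\int_0^ty-t\,y(t)\big)}{1-\lambda y(t)}>t,$$

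where the inequality holds because $\lambda\int_0^ty>t$. For large $m$, the theorem of Wang & Wang provides $G$ copies $U^g$ of $U$ for which $\sum_gy(mU^g)$ is a constant, equal to $K_t+o(1)$.

Define a random *column* of $G$ numbers as follows.

- With probability $1-G\eta$, use these copies.
- Otherwise, take one entry uniform on $[0,\eta]$ and $G-1$ entries uniform on $[1-(G-1)\eta,\,1]$.

Then shuffle the entries uniformly. Each entry is uniform on $[0,1]$. Give the arms independent columns $(U_a^g)_g$ and set $\epsilon_a^g=-\Phi^{-1}(U_a^g)$. This is a seed design.

Fix $K>0$, and call an entry *small* if it is at most $K/m$. For large $m$, a column has at most $B=1+(K_t+1)/y(K)$ small entries. By exchangeability, two specified entries are both small with probability at most $B^2/(G(G-1))=O(m^{-2})$.

Fix $S$ of size $m$ and $a\in S$. Condition on the column of $a$, and let $H$ be the set of agents with a small entry in it. For $I\subseteq H$, all agents of $I$ play $a$ with probability

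$$\Big(1-\sum_{g\in I}U_a^g+O(m^{-2})\Big)^{m-1}=\prod_{g\in I}e^{-mU_a^g}+o(1),$$

uniformly in the column. Inclusion–exclusion over at most $2^B$ sets shows that no agent of $H$ plays $a$ with probability $\exp(-\sum_{g\in H}y(mU_a^g))+o(1)$.

The terms $y(mU_a^g)$ with $g\notin H$ have expected sum at most $(G/m)\int_K^\infty y$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, letting $m\to\infty$ and then $K\to\infty$ gives

$$\limsup\,\mathbb P(a\text{ is missed})\le\limsup\,\mathbb E\,e^{-\sum_gy(mU_a^g)}\le(1-\lambda y(t))e^{-t}+\lambda\int_0^{y(t)}(1-e^{-v})\,dv .$$

The last integral equals $y(t)-e^{-t}$. As $t\uparrow\tau$, the right side tends to $u(\lambda)$. ∎

### Proof of Lemma 3

Let $F_b$ be the distribution function of $X_b$, and let $X'$ be an independent copy of $X$. Given $X_a=x$, we have $\varphi_a=\prod_{b\ne a}\mathbb 1\{X_b<x\}$. The component of this product on a set $J\not\ni a$ has squared norm

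$$\prod_{b\in J}F_b(x)(1-F_b(x))\prod_{b\notin J\cup\{a\}}F_b(x)^2=\Big(\prod_{b\ne a}F_b(x)\Big)\,\mathbb P\big(\{b\ne a:X'_b>x\}=J\big).$$

Integrating over $x$ gives the combined squared norm of the components of $\varphi_a$ on $J$ and on $J\cup\{a\}$. A set with more than $k$ elements has at least $k$ elements other than $a$. Summing over $|J|\ge k$ and over $a$ therefore gives

$$W_k(\varphi)\le\mathbb P\big(\text{at least $k$ coordinates of $X'$ exceed }\max_aX_a\big).$$

This is the event that the $k$ largest of the $2A$ values all belong to $X'$. Condition on the unordered pairs $\{X_b,X'_b\}$. The event has probability $2^{-k}$ if those $k$ values lie in distinct pairs, and probability $0$ otherwise. ∎

### Proof of Theorem 3

**Proof of (1).** Let $\varphi$ indicate the arm played, viewed as a function of the cells $C_a$ and the offsets $\omega_a$. Put $\bar\varphi(C)=\mathbb E[\varphi\mid C]$. Conditional expectation acts coordinatewise and contracts each Hoeffding component. Lemma 3, applied to the arms of finite mean, gives $W_k(\bar\varphi)\le2^{-k}$.

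When all seed coordinates except $b$ are fixed, $\varphi$ takes at most two values and switches at a single threshold. The cell $C_b$ contains that threshold in its interior with probability at most $1/s$. In that case the variance over $\omega_b$, summed over the coordinates of $\varphi$, is at most $1/2$. Otherwise it is zero. The Efron–Stein inequality, applied conditionally on $C$, gives

$$\mathbb E\|\varphi-\bar\varphi\|^2\le A/(2s). \tag{6}$$

Now consider one block. Write $\bar\varphi(C)=\sum_{w\in\mathbb F_s^A}\hat\varphi(w)e^{2\pi i\,w\cdot C/s}$, so that $\hat\varphi(0)=p$. Summing over the polynomials gives

$$\sum_P\bar\varphi(C^P)=s^k\sum_w\hat\varphi(w)\,e^{2\pi i\,w\cdot d/s}\,\mathbb 1_{E_w},\qquad E_w=\Big\{\sum_aw_ac_ax_a^j=0\text{ for all }0\le j<k\Big\}.$$

Any $k$ columns of the Vandermonde matrix $(x_a^j)$ are linearly independent. So $E_w$ is impossible if $w$ has between $1$ and $k$ nonzero entries. If it has more, fix all multipliers except $k$ of those on its support. At most one choice of these $k$ satisfies the equations, so $\mathbb P(E_w)\le(s-1)^{-k}$.

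Averaging over $d$ removes the cross terms. The characters with support $J$ span the Hoeffding component on $J$, so

$$\mathbb E\Big\|\sum_P\bar\varphi(C^P)-s^kp\Big\|^2\le\frac{s^{2k}}{(s-1)^k}\,W_k(\bar\varphi). \tag{7}$$

Given $(c,d)$, the residuals $\varphi-\bar\varphi$ of different agents are independent and centered. By (6) and (7), a block has total variance at most $s^k\big[(s/(s-1))^k2^{-k}+A/(2s)\big]$. The blocks are independent, and each of the fewer than $s^k$ remaining agents contributes at most $1$. This proves (1).

**Proof of (2).** Fix the rankings and let $S$ be $q$-random, with indicators $\xi_x$. Given $a\in S$, the count and its target are functions of $\xi_{-a}$:

$$N_a=\sum_gf_{g,a},\qquad f_{g,a}=\prod_{x\in B_{g,a}}(1-\xi_x),\qquad M_a:=\frac G{|S|}=G\int_0^1\prod_{x\ne a}(1-t\xi_x)\,dt .$$

Here $B_{g,a}$ is the set of arms that $g$ ranks before $a$. The imbalance averaged over $S$, with the empty set contributing zero, is $\frac qG\sum_a\|N_a-M_a\|^2$, where the norms are in $L^2(\xi_{-a})$.

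The functions $\chi_J=\prod_{x\in J}(q-\xi_x)$ are orthogonal. Let $\Pi$ project onto those with $|J|\ge k$. We show that $\Pi N_a$ is large and $\Pi M_a$ is small.

The coefficient of $\chi_J$ in $f_{g,a}$ is $(1-q)^{|B_{g,a}|-|J|}$ if $J\subseteq B_{g,a}$, and zero otherwise. All these coefficients are nonnegative, so different agents cannot cancel:

$$\|\Pi N_a\|^2\ge\sum_g\|\Pi f_{g,a}\|^2 .$$

Let $S'$ be an independent $q$-random set. Since $\|\chi_J\|^2=(q(1-q))^{|J|}$,

$$\|\Pi f_{g,a}\|^2=(1-q)^{|B_{g,a}|}\,\mathbb P\big(|S'\cap B_{g,a}|\ge k\big).$$

Thus $q\sum_a\|\Pi f_{g,a}\|^2$ is the probability that $S$ is nonempty and that, in the ranking of $g$, at least $k$ elements of $S'$ precede the first element of $S$. On an infinite list this probability would be $\rho^k$, because each successive element of $S\cup S'$ lies outside $S$ with probability $q(1-q)/(2q-q^2)=\rho$. Truncating the list loses at most $\mathbb P(S=\emptyset)\le e^{-n}$. Hence

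$$\frac qG\sum_a\|\Pi N_a\|^2\ge\rho^k-e^{-n}. \tag{8}$$

For the target, write $1-t\xi_x=(1-tq)+t(q-\xi_x)$. Every $J$ with $|J|\ge k$ contains a set of size $k$, so

$$\Big\|\Pi\prod_{x\ne a}(1-t\xi_x)\Big\|^2\le\binom{A-1}k(t^2q)^k(1-2tq+t^2q)^{A-1-k}\le\frac{n^k}{k!}\,t^{2k}e^{-tn/2}.$$

The last step uses $1-2tq+t^2q\le1-tq$ and $A-1-k\ge A/2$. Minkowski's inequality and $\int_0^\infty t^ke^{-tn/4}dt=k!\,(4/n)^{k+1}$ now give

$$\frac qG\sum_a\|\Pi M_a\|^2\le k!\,G\,(16/n)^{k+1}. \tag{9}$$

Projection does not increase norms. By (8), (9) and the triangle inequality, the square root of the averaged imbalance is at least the right side of (2). This holds for all rankings, hence for every design. The supremum over posteriors is at least this average, which proves (2).

**The limit.** If $G\gg A^k$, Bertrand's postulate provides a prime $s$ of order $(AG^{1/k})^{1/2}$. Then $A\ll s$ and $s^k\ll G$, so (1) gives $\limsup V\le2^{-k}$. If $G\ll A^{k+1}$, then (2) gives $\liminf V\ge\rho^k$ for every fixed $q$. Letting $q\downarrow0$ gives $\liminf V\ge2^{-k}$. ∎
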